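# Nonparametric functional autoregression models that hold at every time origin: structure and prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** A functional time series is often obtained by cutting one continuous record into curves, at a time origin chosen by the analyst. We ask which records follow a nonparametric functional autoregression of order one, FAR(1), whatever origin is chosen. We assume that the operator is jointly continuous in the origin and the curve (for the supremum norm), and that the innovations have mean zero and nonrandom covariance given the past. We show that the innovations must then be Gaussian. If they are also nondegenerate, the operator must be additive: disjoint parts of a curve cannot interact. For a real stationary record with nonzero innovations, one origin suffices. Such a record must solve a stochastic delay equation whose only nonlinear terms are two functions of one real variable, both acting at a delay of exactly one curve length. For real nondegenerate records with a common operator at integer origins, additivity gives a predictor with a polynomial rate under Hölder and moment conditions, without mixing. For stationary records following a Lipschitz FAR(2) model, no polynomial rate holds uniformly.

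**MSC 2020 subject classifications:** 62R10, 62M10, 60G25, 34K50.
**Keywords and phrases:** Functional time series, nonparametric autoregression, additive model, stochastic delay equation, prediction.

## 1. Introduction

Many functional time series are pieces of a single record $\xi(t)$, such as a price or a temperature followed in continuous time. With the day as unit, the $n$th curve is $\mathcal X_n(s)=\xi(n+s)$, $0\le s\le1$. Zhu and Politis (2017) [20] took such data as the motivation for the nonparametric FAR(1) model

$$\mathcal X_{n+1}=\Psi(\mathcal X_n)+\mathcal E_{n+1},\tag{1.1}$$

in which neither the operator $\Psi$ nor the law of the i.i.d. innovations has a prescribed form. The record, however, could be cut at noon as well as at midnight. If (1.1) describes the record and does not depend on the analyst's convention, it should hold for each cut, possibly with a different operator. For a stationary record this is automatic. This paper asks how much of the freedom in (1.1) survives that requirement.

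The linear theory goes back to Bosq (2000) [5], who represented the Ornstein–Uhlenbeck process in the form (1.1). See Mas and Roche (2026) [13] for minimax prediction in the linear model. Basse-O'Connor et al. (2017) [2] treated linear stochastic delay equations as continuous-time autoregressions. That the segments of a delay equation form a Markov process is classical; see Reiss et al. (2006) [15]. In discrete time, Slud (1982) [16] showed that independence between the past and the residuals of linear predictors of all large orders forces a stationary sequence to be Gaussian, degenerate or finite-order Markov.

For nonlinear $\Psi$, Zhu and Politis used the kernel methods of Ferraty and Vieu (2006) [7], and Krebs and Franke (2018) [10] studied the autoregression bootstrap. The rates depend on small ball probabilities. In functional regression they are typically slower than every power of $n$; see Mas (2012) [12]. One remedy is to postulate structure. Müller et al. (2013) [14] proposed continuously additive regression. Suzuki and Terada (2026) [17] obtained rates for (1.1) by assuming Gaussian innovations, exponential mixing and an additive (Urysohn) operator.

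We show that Gaussianity and additivity follow from the freedom to move the origin. Suppose that the model holds at every origin, with an operator continuous in the origin and in the supremum norm, and with conditionally centered, homoscedastic innovations. Then the innovations are Gaussian, and if they are nondegenerate the operator is additive. No stationarity is needed for this. For real stationary records with nonzero innovations we determine the form of the nonlinearity. It is of the type introduced by Mackey and Glass (1977) [11], with delay equal to the length of a curve. To our knowledge, these restrictions on a nonlinear $\Psi$ have not been observed before.

They also separate order one from order two, although an FAR(2) model can formally be rewritten as an FAR(1) model ([20], Remark 2.1). Under Hölder and moment conditions, real nondegenerate FAR(1) records with a common operator at integer origins can be predicted at a polynomial rate. No such rate holds uniformly over equally regular FAR(2) records.

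Section 2 defines the model and Section 3 lists the assumptions. The structure theorems are in Section 4 and the prediction results in Section 5. The proofs are given in the Appendix (Section 6).

## 2. The FAR(1) model at every origin

Let $\mathbb H=L^2([0,1];\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathbb B=C([0,1];\mathbb R^d)$, with norm $\|\cdot\|_\infty$, and let $\mathbb B_0$ be its subspace of curves vanishing at $0$. A *record* is a random element $\xi$ of $\Omega=C(\mathbb R;\mathbb R^d)$, which carries the topology of locally uniform convergence.

For $z\in\Omega$, write $z_t\in\mathbb B$ for the curve $z_t(s)=z(t+s)$, and put $\mathcal X_t=\xi_t$. Let $\mathcal F_t$ be the completed $\sigma$-field generated by $\xi(u)$, $u\le t$, that is, by $\mathcal X_{t-1},\mathcal X_{t-2},\dots$. We consider the model

$$\mathcal X_t=\Psi_t(\mathcal X_{t-1})+\mathcal E_t,\qquad t\in\mathbb R.\tag{2.1}$$

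**Example 2.1.** Let $W$ be a two-sided standard Brownian motion and $U(t)=\int_{-\infty}^te^{-(t-u)}dW(u)$. Let $F(y)$ and $f_0(t,y)$ be bounded and continuous, with Lipschitz constants in $y$ whose sum is less than one. The equation

$$\xi(t)=U(t)+F(\xi(t-1))+\int_{-\infty}^te^{-(t-u)}f_0(u,\xi(u-1))\,du$$

has a unique solution, by the contraction principle applied to the bounded function $\xi-U$. It satisfies (2.1) with $\mathcal E_t(s)=\int_0^se^{-(s-u)}dW(t+u)$ and

$$\Psi_t(\chi)(s)=F(\chi(s))+e^{-s}\{\chi(1)-F(\chi(0))\}+\int_0^se^{-(s-u)}f_0(t+u,\chi(u))\,du.$$

So (2.1) allows nonlinear operators. It also allows daily patterns, by taking $f_0$ periodic in $t$.

**Remark 2.1.** The non-integer origins are essential. Any map $\Psi:\mathbb B\to\mathbb B$ with $\Psi(\chi)(0)=\chi(1)$, with any innovations in $\mathbb B_0$, generates through (1.1) curves that join continuously.

## 3. Assumptions and notations

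We use the following conditions.

**(A1)** The map $(t,\chi)\mapsto\Psi_t(\chi)$ is continuous from $\mathbb R\times\mathbb B$ to $\mathbb H$.

**(A2)** For all $t$ and all $\phi\in\mathbb H$, we have $E\|\mathcal E_t\|^2<\infty$ and $E(\langle\mathcal E_t,\phi\rangle|\mathcal F_t)=0$, and $E(\langle\mathcal E_t,\phi\rangle^2|\mathcal F_t)$ is nonrandom.

**(A3)** For all $t$ and every nonzero finite $\mathbb R^d$-valued measure $\mu$ on $(0,1]$, the variable $\int\mathcal X_t\cdot d\mu$ is not $\mathcal F_t$-measurable.

**Remark 3.1.** In the curve, (A1) asks less than continuity for the $L^2$ norm or for a projection semi-metric. It does not cover semi-metrics based on derivatives. Condition (A2) holds if $\mathcal E_t$ is centered, square integrable and independent of the past. It is a stronger form of the homoscedasticity in [20], which concerns $\|\mathcal E_t\|^2$ given the last curve. Condition (A3) says that no linear feature of the next curve, apart from its initial value, is known in advance.

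For a finite signed measure $k$ on $[0,1)$ and $y\in L^2[0,1]$, write $(k*y)(s)=\int_{[0,s]}y(s-u)\,k(du)$. A two-sided standard Brownian motion $W$ is an *$\mathcal F$-Brownian motion* if, for all $a<b$, the increment $W(b)-W(a)$ is $\mathcal F_b$-measurable and independent of $\mathcal F_a$.

## 4. Structure of the model

### 4.1. General records

**Theorem 4.1.** *Assume (A1)–(A2).*

*(i) Each $\mathcal E_t$ is a centered Gaussian element of $\mathbb B_0$, independent of $\mathcal F_t$.*

*(ii) If (A3) also holds, then for all $t$ and all $\chi,v_1,v_2\in\mathbb B$ with $|v_1||v_2|\equiv0$,*

$$\Psi_t(\chi+v_1+v_2)-\Psi_t(\chi+v_1)-\Psi_t(\chi+v_2)+\Psi_t(\chi)=0.\tag{4.1}$$

The proof follows the forecast of a fixed future quantity as the origin moves. This forecast is a continuous martingale with nonrandom quadratic variation, so it is Gaussian and its revisions are linear in the new data. That leaves no room for an interaction between the part of a curve that has left the window and the part that remains in it.

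Identity (4.1) is known as the Hammerstein property; see Batt (1973) [3]. With a representation theorem of Tradacete and Villanueva (2018) [18], it identifies the scalar components of the operator.

**Corollary 4.1.** *Assume (A1)–(A3) and $d=1$. For each $t$ and $\phi\in\mathbb H$, there are a finite measure $\lambda$ on $[0,1]$ and a function $\kappa(u,y)$, Borel in $u$ and continuous in $y$ for $\lambda$-almost every $u$, such that*

$$\langle\Psi_t(\chi),\phi\rangle=\int_{[0,1]}\kappa(u,\chi(u))\,\lambda(du),\qquad\chi\in\mathbb B.$$

This is the continuously additive model of [14], with a general measure in place of Lebesgue measure.

### 4.2. Stationary records

For stationary records we only assume the model at one origin:

**(S)** $d=1$ and $\xi$ is strictly stationary. For a continuous $\Psi:\mathbb B\to\mathbb H$, the innovation $\mathcal E_0=\mathcal X_0-\Psi(\mathcal X_{-1})$ satisfies (A2) at $t=0$, and $E\|\mathcal E_0\|^2>0$.

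By stationarity, (S) implies (A1)–(A2) with $\Psi_t=\Psi$.

**Theorem 4.2.** *(i) Assume (S). Then (A3) holds. There are a finite signed measure $k$ on $[0,1)$, continuous functions $f,F:\mathbb R\to\mathbb R$ and an $\mathcal F$-Brownian motion $W$ such that, in integrated form,*

$$d\Big\{\int_{[0,1)}\xi(t-u)\,k(du)-F(\xi(t-1))\Big\}=f(\xi(t-1))\,dt+dW(t).\tag{4.2}$$

*The innovations are $\mathcal E_t(s)=\int_0^sg(s-u)\,dW(t+u)$, where $g\in\mathbb H$ and $k*g=1$. For every $\chi\in\mathbb B$, $\Psi(\chi)$ is the unique $y\in\mathbb H$ satisfying*

$$\begin{aligned}(k*y)(s)={}&\int_{[0,1)}\chi(1-u)\,k(du)-\int_{(s,1)}\chi(1+s-u)\,k(du)\\&+F(\chi(s))-F(\chi(0))+\int_0^sf(\chi(u))\,du.\end{aligned}\tag{4.3}$$

*If $E\{\xi(s)-\xi(0)\}^2=O(s)$ as $s\downarrow0$, then $k(\{0\})\ne0$.*

*(ii) Conversely, a real stationary record satisfies (S) if it solves an equation (4.2) with $k(\{0\})\ne0$.*

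Among real stationary records with mean squared increments $O(s)$, the theorem is therefore an exact characterization. The unknown nonlinear operator reduces to one measure and two functions of a real variable. In Example 2.1 with $f_0$ not depending on $t$, the measure $k$ is a unit mass at $0$ plus Lebesgue measure, and $f(y)=f_0(y)+F(y)-y$.

A nonlinear record satisfying (S) also determines the length of its own curves.

**Corollary 4.2.** *Suppose that (S) holds for $\xi$, and also, with its own operator, for $t\mapsto\xi(\tau t)$, where $\tau>0$ and $\tau\ne1$. Then $\Psi$ is affine.*

## 5. Prediction

### 5.1. A polynomial rate for order one

Let $d=1$, and let $\|\chi\|_\gamma$ be the sum of $\|\chi\|_\infty$ and the Hölder seminorm of order $\gamma$. We add two conditions, with $\alpha,\gamma\in(0,1]$.

**(B1)** $\Psi_i=\Psi$ for all integers $i$, with $\|\Psi(0)\|\le L$ and $\|\Psi(\chi)-\Psi(\chi')\|\le L\|\chi-\chi'\|_\infty^\alpha$.

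**(B2)** $\sup_{i\ge1}E\|\mathcal X_i\|_\gamma^p\le M_p<\infty$ for every $p\ge1$.

By (4.1), the value of $\Psi$ at a polygonal curve is a sum of terms involving two neighboring vertices each. We fit these terms by the sequential ridge method of Vovk (2001) [19] and Azoury and Warmuth (2001) [1].

**Algorithm 5.1.**

1. *Set $m=\lceil n^{1/(1+\gamma+2\alpha\gamma)}\rceil$, $\eta=m^{-\gamma}$ and $q_j(\chi)=\eta\lfloor\chi(j/m)/\eta\rfloor$ for $0\le j\le m$.*
2. *Let $\varphi_i$ be the vector indexed by $\{1,\dots,m\}\times\eta\mathbb Z\times\eta\mathbb Z$ that equals one at the $m$ positions $(j,q_{j-1}(\mathcal X_i),q_j(\mathcal X_i))$ and zero elsewhere.*
3. *With $S_i=I+\sum_{l=1}^i\varphi_l\varphi_l^\top$, predict $\mathcal X_{i+1}$ by*
$$\hat{\mathcal X}_{i+1}=\sum_{l=1}^{i-1}(\varphi_i^\top S_i^{-1}\varphi_l)\,\mathcal X_{l+1}.$$

Only finitely many coordinates enter the computation.

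**Theorem 5.1.** *Let $d=1$ and assume (A1)–(A3) and (B1)–(B2). For every $\epsilon>0$,*

$$\frac1n\sum_{i=1}^nE\|\hat{\mathcal X}_{i+1}-\Psi(\mathcal X_i)\|^2\le C\,n^{-\frac{2\alpha\gamma}{1+\gamma+2\alpha\gamma}+\epsilon},$$

*where $C$ depends only on $\epsilon,\alpha,\gamma,L$ and the bounds $M_p$.*

**Remark 5.1.** For a Lipschitz operator and curves as regular as Brownian motion, the exponent is arbitrarily close to $2/5$. Neither mixing nor a small ball condition is used. We do not claim that the exponent is optimal.

### 5.2. No polynomial rate for order two

Let $\mathcal L$ be the class of functionals $G:\mathbb B\to[-1,1]$ with Lipschitz constant at most $1/2$. As in Example 2.1, the equation

$$\xi(t)=U(t)+\int_{-\infty}^te^{-(t-u)}G(\mathcal X_{u-2})\,du\tag{5.1}$$

defines a stationary record. At every origin,

$$\mathcal X_t(s)=e^{-s}\xi(t)+\int_0^se^{-(s-u)}G(\mathcal X_{t+u-2})\,du+\int_0^se^{-(s-u)}dW(t+u).\tag{5.2}$$

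The first two terms form a Lipschitz function of $(\mathcal X_{t-1},\mathcal X_{t-2})$. So (5.2) is an FAR(2) model with nondegenerate Gaussian innovations. Since $\xi-U$ and its derivative are bounded, (B2) holds uniformly in $G$ for each $\gamma<1/2$.

**Theorem 5.2.** *For the records (5.1), every $\epsilon>0$ and all sufficiently large $n$,*

$$\inf\ \sup_{G\in\mathcal L}\ \frac1n\sum_{i=1}^nE\|\hat{\mathcal X}_{i+1}-E(\mathcal X_{i+1}|\mathcal F_{i+1})\|^2\ge n^{-\epsilon},$$

*where the infimum is over all predictors $\hat{\mathcal X}_{i+1}$ that are measurable functions of $\mathcal X_1,\dots,\mathcal X_i$.*

**Remark 5.2.** The stacking device of [20] turns (5.2) into an FAR(1) model for the bivariate record $(\xi(t),\xi(t-1))$. Its operator need not be additive, since the arbitrary functional $G$ is recovered by differentiating at $s=0$. The second coordinate is known one unit in advance, so (A3) fails. Thus (A3) cannot be dropped from Theorem 4.1(ii), and stationarity does not imply it when $d>1$.

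## 6. Appendix: Proofs

Throughout, $Y_t=\Psi_t(\mathcal X_{t-1})$. Elements of $\mathbb H$ are extended by zero to $(1,\infty)$, and $T_c\phi=\phi(c+\cdot)$.

### 6.1. Proof of Theorem 4.1 and Corollary 4.1

Fix $t$ and $\phi\in\mathbb H$. For $c\in[0,1]$ and $z\in\Omega$, define

$$Z_c(z)=\int_0^cz(t+s)\cdot\phi(s)\,ds+\langle\Psi_{t+c}(z_{t+c-1}),T_c\phi\rangle-\langle\Psi_t(z_{t-1}),\phi\rangle.\tag{6.1}$$

By (A1), this is continuous in $(c,z)$. It depends only on $z|_{[t-1,t+c]}$, and (2.1) gives

$$Z_c(\xi)=\langle\mathcal E_t,\phi\rangle-\langle\mathcal E_{t+c},T_c\phi\rangle.\tag{6.2}$$

*Proof of Theorem 4.1(i).* Put $N_c=Z_c(\xi)$, so that $N_0=0$ and $N_1=\langle\mathcal E_t,\phi\rangle$. By (6.2) and (A2) at the origin $t+c$,

$$E(N_1|\mathcal F_{t+c})=N_c,\qquad E(N_1^2|\mathcal F_{t+c})=N_c^2+\sigma^2(c),$$

where $\sigma^2(c)$ is nonrandom and $\sigma^2(1)=0$. Thus $N$ is a continuous square integrable martingale. By Doob's inequality and dominated convergence, $\sigma^2(c)=EN_1^2-EN_c^2$ is continuous. The quadratic variation of $N$ is therefore $\sigma^2(0)-\sigma^2(c)$.

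As in Lévy's characterization of Brownian motion, $\exp\{\mathrm iN_c-\sigma^2(c)/2\}$ is a bounded martingale. Hence

$$E(e^{\mathrm i\langle\mathcal E_t,\phi\rangle}|\mathcal F_t)=e^{-\sigma^2(0)/2}.$$

Since $\phi$ is arbitrary, $\mathcal E_t$ is centered Gaussian in $\mathbb H$ and independent of $\mathcal F_t$.

Now $Y_t-\xi(t)+\mathcal E_t$ belongs to $\mathbb B_0$, which is a Borel subset of $\mathbb H$. By independence and Fubini's theorem, $y+\mathcal E_t\in\mathbb B_0$ a.s. for some nonrandom $y$. If $\mathcal E_t'$ is an independent copy, then $(\mathcal E_t-\mathcal E_t')/\sqrt2$ lies in $\mathbb B_0$ a.s. and has the law of $\mathcal E_t$. □

In particular $Y_t\in\xi(t)+\mathbb B_0$ a.s. For $a\le b\le a+1$, let $\mathcal G_{a,b}$ be the closed linear span in $L^2(P)$ of the variables $\mathcal E_a(s)$, $s\le b-a$.

**Lemma 6.1.** *Assume (A1)–(A2), and let $a\le t\le b\le a+1$. Then $\mathcal F_t=\mathcal F_a\vee\sigma(\mathcal G_{a,t})$, and $E(\cdot|\mathcal F_t)$ maps $\mathcal G_{a,a+1}$ into $\mathcal G_{a,t}$. Moreover,*

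$$\mathcal E_t(b-t)=\mathcal E_a(b-a)-E\{\mathcal E_a(b-a)|\mathcal F_t\},\tag{6.3}$$

*and $\mathcal G_{t,b}\subset\mathcal G_{a,b}$.*

*Proof.* The first claim holds because $\mathcal X_a-\mathcal E_a$ is $\mathcal F_a$-measurable. The second follows since $\mathcal E_a$ is Gaussian and independent of $\mathcal F_a$. The difference $\mathcal E_a(b-a)-\mathcal E_t(b-t)=Y_t(b-t)-Y_a(b-a)$ is $\mathcal F_t$-measurable, and $\mathcal E_t$ has conditional mean zero. This gives (6.3), and (6.3) gives the inclusion. □

**Lemma 6.2.** *Under (A1)–(A3), the law of $\mathcal E_t$ has support $\mathbb B_0$, and the law of $\xi$ has support $\Omega$.*

*Proof.* The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace; see Bogachev (1998) [4]. If it were a proper subspace of $\mathbb B_0$, some nonzero measure $\mu$ on $(0,1]$ would satisfy $\int\mathcal E_t\cdot d\mu=0$ a.s. This contradicts (A3).

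Given $\mathcal F_t$, the law of $\mathcal X_t$ therefore has support $\xi(t)+\mathbb B_0$. Fix $z\in\Omega$ and $\epsilon>0$. For each integer $j$, the event $|\xi(j)-z(j)|<\epsilon$ has positive probability. On this event, $P(\|\mathcal X_j-z_j\|_\infty<\epsilon\,|\,\mathcal F_j)>0$. By induction, $\xi$ stays within $\epsilon$ of $z$ on any given compact interval with positive probability. □

So an a.s. identity between continuous functionals of $\xi$ holds for every path in $\Omega$.

**Lemma 6.3.** *Assume (A1)–(A3). Let $R:\Omega\to\mathbb R$ be continuous and depend only on the path up to time $a+1$. Suppose that $R(\xi)\in\mathcal G_{a,a+1}$. Then $R(\xi)=J(\mathcal E_a)$ a.s. for a unique continuous linear functional $J$ on $\mathbb B_0$. For all $z\in\Omega$ and all $v\in\Omega$ vanishing on $(-\infty,a]$,*

$$R(z+v)=R(z)+J(v_a).\tag{6.4}$$

*Proof.* Let $\nu$ be the law of $\mathcal E_a$. Write $R(\xi)=\ell(\mathcal E_a)$, where $\ell$ is a limit in $L^2(\nu)$ of continuous linear functionals.

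Given a past $p=\xi|_{(-\infty,a]}$ and $e\in\mathbb B_0$, let $J_p(e)$ be the value of $R$ on a path that continues $p$ by the curve $Y_a+e$. This is continuous in $e$. By independence and Fubini's theorem, $J_p=\ell$ $\nu$-a.e. for almost every $p$. Since $\nu$ has full support, these $J_p$ all equal one continuous function $J$, the only continuous version of $\ell$.

The map $(e,e')\mapsto(e+e')/\sqrt2$ sends $\nu\otimes\nu$ to $\nu$. The identity

$$\sqrt2\,J\{(e+e')/\sqrt2\}=J(e)+J(e')$$

thus passes from the approximating linear functionals to $J$ almost everywhere, and by continuity it holds everywhere. Taking $e=e'=0$ gives $J(0)=0$. Taking $e'=0$ gives $\sqrt2J(e/\sqrt2)=J(e)$. So $J$ is additive and continuous, hence linear.

Finally, $R(\xi+v)=J(\mathcal E_a+v_a)=R(\xi)+J(v_a)$ a.s. Lemma 6.2 extends this to every path. □

*Proof of Theorem 4.1(ii).* Suppose first that $v_1=0$ on $[c,1]$ and $v_2=0$ on $[0,c]$. Place $\chi,v_1,v_2$ on $[t-1,t]$ and extend them by constants to paths $z,\tilde v_1,\tilde v_2\in\Omega$. With $a=t+c-1$, we have $\tilde v_1=0$ on $[a,\infty)$ and $\tilde v_2=0$ on $(-\infty,a]$. For a functional $R$, write

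$$\Delta R=R(z+\tilde v_1+\tilde v_2)-R(z+\tilde v_1)-R(z+\tilde v_2)+R(z).$$

By Lemma 6.1,

$$Z_c(\xi)=E(\langle\mathcal E_t,\phi\rangle|\mathcal F_{t+c})\in\mathcal G_{t,t+c}\subset\mathcal G_{a,a+1}.$$

Hence $\Delta Z_c=0$ by (6.4). The first term of (6.1) is linear, so $\Delta$ annihilates it. The second depends only on the path on $[a,a+1]$, where $\tilde v_1=0$, so $\Delta$ annihilates it too. It must then annihilate the third term. As $\phi$ is arbitrary, (4.1) holds in this case.

For the general case, approximate $v_i$ by $v_i(1-\epsilon/|v_i|)_+$. By continuity we may thus assume that the supports are disjoint compact sets. Choose $0=c_0<\dots<c_r=1$ so that the interior points avoid both supports and each $[c_{j-1},c_j]$ meets at most one of them. The pieces $p_j=(v_1+v_2)\mathbb 1_{[c_{j-1},c_j]}$ are continuous. The first case and induction give, for every index set $\Lambda$,

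$$\Psi_t\Big(\chi+\sum_{j\in\Lambda}p_j\Big)-\Psi_t(\chi)=\sum_{j\in\Lambda}\{\Psi_t(\chi+p_j)-\Psi_t(\chi)\}.$$

Applying this to the pieces of $v_1$, of $v_2$ and of $v_1+v_2$ proves (4.1). □

*Proof of Corollary 4.1.* Put $\psi=\langle\Psi_t(\cdot),\phi\rangle$. Taking $\chi=x\wedge y$, $v_1=(x-y)^+$ and $v_2=(y-x)^+$ in (4.1) gives

$$\psi(x\vee y)+\psi(x\wedge y)=\psi(x)+\psi(y).\tag{6.5}$$

Also $\psi(\chi)=\psi(\chi^+)+\psi(-\chi^-)-\psi(0)$.

Theorem 1.1 of [18] states that a continuous functional $V$ on the nonnegative continuous functions on a sphere, satisfying (6.5), has the form $V(\rho)=\int K(\rho(\theta),\theta)\,\mu(d\theta)$. Here $\mu$ is a finite Borel measure, and $K$ is Borel in $\theta$ and continuous in its first argument for $\mu$-almost every $\theta$.

Parametrize the circle by $\theta\in(-1,1]$. Apply the theorem to $V_\pm(\rho)=\psi(\pm\rho|_{[0,1]})$, and evaluate at $\rho(\theta)=\chi^\pm(|\theta|)$. Splitting the circle into halves writes $\psi(\chi)$ as a constant plus four integrals of the required form. Take for $\lambda$ the sum of the four measures and Lebesgue measure. □

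### 6.2. Proof of Theorem 4.2 and Corollary 4.2

We use Titchmarsh's convolution theorem in the following form (Hörmander (1990) [9], Theorem 4.3.3). If $k\ne0$ is a finite signed measure on $[0,1)$, $y\in L^1[0,1]$ and $k*y=0$ a.e. on $[0,1]$, then $y=0$ a.e. on $[0,1-\inf\operatorname{supp}k]$. Its use in proving full support follows an idea of Cherny (2008) [6].

**Lemma 6.4.** *Let $A$ assign a real number to each continuous path $p:[0,l]\to\mathbb R$, $l>0$. Suppose that $A$ is additive under concatenation and that $(l,z)\mapsto A(z|_{[0,l]})$ is continuous on $(0,\infty)\times\Omega$. Then there are continuous functions $f,F$ such that*

$$A(p)=F(p(l))-F(p(0))+\int_0^lf(p(u))\,du.$$

*Proof.* On the constant path $y$ of duration $l$, additivity and continuity give $A=lf(y)$, with $f$ continuous. After subtracting $\int f(p)$, we may assume that $A$ vanishes on constant paths.

Let $\beta>1$. Cut $p$ into $r$ pieces of equal duration, and insert a pause of duration $(\beta-1)l/r$ after each. This does not change $A$. As $r\to\infty$, the new path converges uniformly to $p(\cdot/\beta)$. Hence $A$ is invariant under linear changes of time.

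By continuity at a constant path of duration one, each $y$ lies in an open interval $I_y$ such that $|A|\le1$ on all paths with values in $I_y$, whatever their duration. A closed path in $I_y$ can be repeated any number of times, so its value is zero. Therefore, for paths in $I_y$, $A$ depends only on the endpoints.

Let $D(y,y')$ be the value of $A$ on a straight path from $y$ to $y'$. It is additive under subdivision. We have $D(y,y')=-D(y',y)$ within each of the intervals above, and then in general by subdivision. Thus $D(y,y')=F(y')-F(y)$ for the continuous function $F=D(0,\cdot)$. Any path splits into finitely many pieces, each with values in one such interval. Summing over the pieces proves the lemma. □

*Proof of Theorem 4.2(i).*

**Step 1: (A3) holds.** Otherwise, by Theorem 4.1(i), $\int\mathcal E_0\,d\mu=0$ a.s. for a nonzero $\mu$ on $(0,1]$. Subtract the conditional expectation given $\mathcal F_t$, and use (6.3) and stationarity. This gives

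$$\int_{(t,1]}\mathcal E_0(r-t)\,\mu(dr)=0,\qquad0\le t\le1.$$

By continuity, this holds a.s. for all $t$ at once. Thus $\check\mu*\mathcal E_0=0$, where $\check\mu$ is the image of $\mu$ under $r\mapsto1-r$. By Titchmarsh's theorem, $\mathcal E_0=0$ on $[0,\delta]$, where $\delta=\sup\operatorname{supp}\mu>0$. Lemma 6.1 and stationarity give $\mathcal F_{t+\delta}=\mathcal F_t$ for all $t$. Then $\mathcal E_0$ is $\mathcal F_0$-measurable, hence zero, contrary to (S).

**Step 2: the Brownian motion.** The following construction is modeled on the dynamics of forward curves in Heath et al. (1992) [8], written in Musiela's time-to-maturity coordinates. Let $\mathcal D$ be the set of $C^1$ functions on $[0,\infty)$ that vanish on $[1,\infty)$. For $\phi\in\mathcal D$, define

$$w_{a,b}(z)=\langle\Psi(z_{b-1})-\Psi(z_{a-1}),\phi\rangle+\int_a^b\{\phi(0)z(t)+\langle\Psi(z_{t-1}),\phi'\rangle\}\,dt.$$

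This functional is continuous in $(a,b,z)$ and additive over adjacent intervals. It commutes with time shifts and depends only on $z|_{[a-1,b]}$. Since $\frac d{dt}\langle z_t,\phi\rangle=-\phi(0)z(t)-\langle z_t,\phi'\rangle$, substituting (2.1) gives

$$w_{a,b}(\xi)=\langle\mathcal E_a-\mathcal E_b,\phi\rangle-\int_a^b\langle\mathcal E_t,\phi'\rangle\,dt.\tag{6.6}$$

Let $a\le b\le a+1$ and condition (6.6) on $\mathcal F_b$. The left side is unchanged, and by Lemma 6.1 the right side becomes an element of $\mathcal G_{a,b}$. So

$$w_{a,b}(\xi)\in\mathcal G_{a,b}.\tag{6.7}$$

These increments are therefore centered Gaussian and independent of $\mathcal F_a$. By stationarity and additivity, their variance is $c_\phi(b-a)$ for some $c_\phi\ge0$.

Suppose that $c_\phi=0$ for every $\phi\in\mathcal D$. Applying (6.6) to $T_t\phi$ gives

$$\langle\mathcal E_{t+h},T_{t+h}\phi\rangle-\langle\mathcal E_t,T_t\phi\rangle=\int_t^{t+h}\{\langle\mathcal E_{t+h},T_u\phi'\rangle-\langle\mathcal E_u,T_t\phi'\rangle\}\,du.$$

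The map $t\mapsto\mathcal E_t$ is continuous in $L^2(P;\mathbb H)$, since it has continuous paths and constant second moment. So the right side is $o(h)$ in $L^2(P)$, uniformly in $t\in[0,1]$. Hence $\langle\mathcal E_0,\phi\rangle=\langle\mathcal E_1,T_1\phi\rangle=0$. As $\mathcal D$ is dense in $\mathbb H$, this contradicts (S).

We may thus fix $\phi$ with $c_\phi=1$. The relation $W(b)-W(a)=w_{a,b}(\xi)$, with $W(0)=0$, defines an $\mathcal F$-Brownian motion.

**Step 3: the measure $k$.** By (6.7), Lemma 6.3 and the Riesz representation theorem, $W(1)=(k*\mathcal E_0)(1)$ for a finite signed measure $k$ on $[0,1)$. Subtract the conditional expectation given $\mathcal F_{1-s}$. By (6.3) and stationarity,

$$W(t+s)-W(t)=(k*\mathcal E_t)(s),\qquad0\le s\le1.\tag{6.8}$$

In particular $0\in\operatorname{supp}k$. By Titchmarsh's theorem, convolution with $k$ is injective on $\mathbb H$.

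**Step 4: the nonlinear terms.** Define

$$A_{a,b}(z)=\int\{z(b+1-u)-z(a+1-u)\}\,k(du)-w_{a+1,b+1}(z).\tag{6.9}$$

This functional is continuous, is additive over adjacent intervals and commutes with shifts. It depends only on $z|_{[a,b+1]}$. We claim that it depends only on $z|_{[a,b]}$.

By additivity we may assume that $b-a\le1$. Let $v$ vanish on $(-\infty,b]$. By (6.8) and Lemma 6.3,

$$w_{b,b+s}(z+v)-w_{b,b+s}(z)=\int v(b+s-u)\,k(du),\qquad0\le s\le1.$$

Subtracting the case $s=a+1-b$ from the case $s=1$ gives $A_{a,b}(z+v)=A_{a,b}(z)$, as claimed.

Lemma 6.4 now yields

$$A_{a,b}(z)=F(z(b))-F(z(a))+\int_a^bf(z(u))\,du.$$

Substituting $z=\xi$ in (6.9) proves (4.2).

Integrate (4.2) over $[0,s]$ and subtract (6.8) with $t=0$. This shows that $y=\Psi(\chi)$ satisfies (4.3) for $\chi=\mathcal X_{-1}$, a.s. Continuity and Lemma 6.2 extend the identity to every $\chi$. Uniqueness follows from Step 3.

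**Step 5: the innovations.** Let $\mathcal E'=\mathcal E_0-E(\mathcal E_0\mid W(u),0\le u\le1)$. By (6.8), $k*\mathcal E'=0$, so $\mathcal E'=0$. Since $\mathcal E_0$ and $W|_{[0,1]}$ are jointly Gaussian, $\mathcal E_0(1)=\int_0^1g(1-u)\,dW(u)$ for some $g\in\mathbb H$. The formula for $\mathcal E_t(s)$ follows from (6.3) and stationarity. Substituting it in (6.8) gives $k*g=1$.

The variance $E\mathcal E_0(s)^2=\int_0^sg^2$ is nondecreasing. Minkowski's inequality in (6.8) therefore gives

$$s\le|k|([0,s])^2\,E\mathcal E_0(s)^2\le|k|([0,s])^2\,E\{\xi(s)-\xi(0)\}^2.$$

Letting $s\downarrow0$ proves the last assertion. □

*Proof of Theorem 4.2(ii).* Give $\mathbb H$ the equivalent norm $\|e^{-\beta\cdot}y\|$. Convolution with $k|_{(0,1)}$ then has norm at most $\int_{(0,1)}e^{-\beta u}|k|(du)$, which is less than $|k(\{0\})|$ for large $\beta$. So convolution with $k$ has a bounded inverse, and (4.3) defines a continuous $\Psi:\mathbb B\to\mathbb H$.

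By (4.2), $k*\{\mathcal X_0-\Psi(\mathcal X_{-1})\}=W(\cdot)-W(0)$ on $[0,1]$. Hence $\mathcal E_0$ is nonzero, centered Gaussian and independent of $\mathcal F_0$. □

*Proof of Corollary 4.2.* Apply the construction above to the second record, and return to the original time scale. We obtain an $\mathcal F$-Brownian motion $W'$ with increments $w'_{a,b}(\xi)$. Here $w'_{a,b}$ is a linear functional minus a continuous functional $A'_{a-\tau,b-\tau}$ of $z|_{[a-\tau,b-\tau]}$.

Let $l=\min(1,\tau)$. The innovations of the two models at origin $0$ agree on $[0,l]$, because their difference is $\mathcal F_0$-measurable and conditionally centered. By (6.7) and Step 5, each $W'(s)$ with $0\le s\le l$ lies in the closed span of $W|_{[0,l]}$.

The two motions have jointly stationary increments, orthogonal over disjoint intervals. So $EW(s)W'(s')=c\min(s,s')$ for $s,s'\ge0$ and some constant $c$. It follows that $W'=cW$ on $[0,l]$, with $c=\pm1$. By stationarity and Lemma 6.2, $w'=cw$ on every path and interval.

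Thus $cA_{a-1,b-1}-A'_{a-\tau,b-\tau}$ is linear. For $0<b-a<|1-\tau|$, its two terms depend on disjoint intervals, so each is affine. Paths that are constant on $[a-1,b-1]$ show that $f$ is affine, and then $F$ is affine as well. By (4.3), so is $\Psi$. □

### 6.3. Proof of Theorem 5.1

Let $R=1+\max_{1\le i\le n+1}\|\mathcal X_i\|_\gamma$. For a sample curve, $|q_j|\le R$ and $|q_j-q_{j-1}|\le R\eta$. The number $D$ of coordinates used by $\varphi_1,\dots,\varphi_n$ therefore satisfies

$$D\le m(2R/\eta+1)(2R+1)\le9R^2m^{1+\gamma}.$$

We work in these coordinates.

**Approximation.** Let $h_0,\dots,h_m$ be the hat functions of the grid $j/m$, and put $\bar\chi=\sum_jq_j(\chi)h_j$. Then $\|\mathcal X_i-\bar{\mathcal X}_i\|_\infty\le R\eta$. Define

$$\theta_{1,p,q}=\Psi(ph_0+qh_1),\qquad\theta_{j,p,q}=\Psi(ph_{j-1}+qh_j)-\Psi(ph_{j-1})\quad(j\ge2).$$

The product of $h_j$ and $\sum_{l\le j-2}q_lh_l$ is zero. By (4.1), for $j\ge2$,

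$$\Psi\Big(\sum_{l\le j}q_lh_l\Big)-\Psi\Big(\sum_{l<j}q_lh_l\Big)=\theta_{j,q_{j-1},q_j}.$$

Summing over $j$ gives $\Psi(\bar{\mathcal X}_i)=\varphi_i^\top\theta$. By (B1), $\|\theta_{j,p,q}\|\le2LR$ on the coordinates in use.

**Regret.** We recall the argument of [1, 19]. For real responses $y_i$, put $b_i=\sum_{l\le i}y_l\varphi_l$ and $\hat y_i=\varphi_i^\top S_i^{-1}b_{i-1}$. Let

$$Q_i=\min_\vartheta\Big\{|\vartheta|^2+\sum_{l\le i}(y_l-\varphi_l^\top\vartheta)^2\Big\}=\sum_{l\le i}y_l^2-b_i^\top S_i^{-1}b_i.$$

With $v=S_i^{-1}b_{i-1}$,

$$b_{i-1}^\top S_{i-1}^{-1}b_{i-1}\ge2v^\top b_{i-1}-v^\top S_{i-1}v=b_{i-1}^\top S_i^{-1}b_{i-1}+\hat y_i^2.$$

Hence $Q_i-Q_{i-1}\ge(y_i-\hat y_i)^2-y_i^2\varphi_i^\top S_i^{-1}\varphi_i$. Also, by Hadamard's inequality,

$$\sum_{i\le n}\varphi_i^\top S_i^{-1}\varphi_i=\sum_{i\le n}\Big(1-\frac{\det S_{i-1}}{\det S_i}\Big)\le\log\det S_n\le D\log(1+n).$$

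Apply these bounds to each coordinate of $\mathcal X_{i+1}$ in an orthonormal basis of $\mathbb H$, and add. We obtain

$$\sum_{i\le n}\|\mathcal X_{i+1}-\hat{\mathcal X}_{i+1}\|^2\le\sum_{i\le n}\|\mathcal X_{i+1}-\Psi(\bar{\mathcal X}_i)\|^2+R^2D\{4L^2+\log(1+n)\}.$$

**Conclusion.** Both $\hat{\mathcal X}_{i+1}$ and $\Psi(\bar{\mathcal X}_i)$ are square integrable and $\mathcal F_{i+1}$-measurable. On taking expectations, the cross terms with $\mathcal E_{i+1}$ vanish and the terms $E\|\mathcal E_{i+1}\|^2$ cancel. This leaves

$$\sum_{i\le n}E\|\hat{\mathcal X}_{i+1}-\Psi(\mathcal X_i)\|^2\le C\,ER^4\,\{nm^{-2\alpha\gamma}+m^{1+\gamma}\log(1+n)\}.$$

By (B2), $ER^4\le C_pn^{4/p}$ for every $p\ge4$. The choice of $m$ completes the proof. □

### 6.4. Proof of Theorem 5.2

We use a sign-flipping argument in the manner of Assouad. Fix an integer $r\ge4$ and put $\delta=n^{-1/(r-3)}$. Constants may depend on $r$, and $\mathbb R^r$ carries the maximum norm.

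Partition $\mathbb R^r$ into cubes $Q$ of side $\delta$, and put $\Gamma_Q(v)=\frac12\operatorname{dist}(v,\mathbb R^r\setminus Q)$. Let $\pi(\chi)=(\chi(j/(4r)))_{j=1}^r$. For independent fair signs $\omega_Q$, independent of $W$, set

$$G_\omega(\chi)=\sum_Q\omega_Q\Gamma_Q(\pi(\chi)).$$

Then $G_\omega\in\mathcal L$ and $|G_\omega|\le\delta/4$. By stationarity, it suffices to bound from below the risk of estimating $\mu_N=E(\mathcal X_N|\mathcal F_N)$ from $\xi|_{[0,N]}$, averaged over $\omega$ and uniformly in $1\le N\le n$. For each $\omega$, the target $\mu_N$ is the function of $\xi|_{[-2,N]}$ given by the first two terms of (5.2).

**Step 1: removing the infinite past.** Let $\zeta=U$ on $(-\infty,0]$, and for $t\ge0$ let

$$\zeta(t)=U(t)+\int_0^te^{-(t-u)}G_\omega(\zeta_{u-2})\,du.$$

For fixed $\omega$, we claim that the laws of $\xi$ and $\zeta$ on $[-2,\infty)$ differ by at most $\delta$ in total variation. Both processes are the same function of their restriction to $[-2,0]$ and the independent later increments of $W$. So it suffices to compare $\xi$ and $U$ on $[-2,0]$.

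On $[-3,0]$, put $\xi'=U+\rho(\xi-U)$, where $\rho(t)=\min(t+3,1)$. Then $\xi'(-3)=U(-3)$, and $\xi'=\xi$ on $[-2,0]$. Moreover,

$$d\xi'=(-\xi'+b)\,dt+dW,$$

with $b$ adapted and $|b|\le\delta/2$. By Girsanov's theorem, the relative entropy of the law of $\xi'$ with respect to that of $U$ is at most $3\delta^2/8$. Pinsker's inequality proves the claim.

**Step 2: a new cube is visited.** Put $V(t)=\pi(\zeta_{t-2})$ and $V^0(t)=\pi(U_{t-2})$, so that $|V-V^0|\le\delta/4$. Let $t_0=N+1/2$, and let $Q^*$ be the cube containing $V(t_0)$. Let $B$ be the event that

- (a) $V(t)$ avoids the closure of $Q^*$ for $0\le t\le N$, and
- (b) $\Gamma_{Q^*}(V(t))\ge\delta^2/2$ for $t_0\le t\le t_0+\delta^5$.

Condition on $\omega$ and on the increments of $W$ up to time $N-7/4$. This determines $V^0|_{[0,N]}$. Because of the delay, it also determines $V(t_0)-V^0(t_0)$. The vector $V(t_0)$ is then Gaussian, with a nonsingular covariance matrix depending only on $r$.

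If (a) fails, $V(t_0)$ lies within $2\delta$ of the set $V^0([0,N])$. Split $[0,N]$ into $\lceil N\delta^{-2}\rceil$ equal intervals. On each, the oscillation of $V^0$ has $r$th moment $O(\delta^r)$. So the $2\delta$-neighborhood has expected volume $O(n\delta^{r-2})=O(\delta)$. As the conditional density of $V(t_0)$ is bounded, (a) fails with probability $O(\delta)$.

The conditional Gaussian law also shows that $V(t_0)$ lies within $2\delta^2$ of a face of its cube with probability $O(\delta)$. The oscillation of $V$ on $[t_0,t_0+\delta^5]$ is $O_p(\delta^{5/2})$. Hence $P(B)\to1$, uniformly in $N$.

**Step 3: flipping one sign.** Both $B$ and $Q^*$ are determined by $\zeta|_{[-2,N]}$. On $B$, reverse the sign $\omega_{Q^*}$, keeping $W$ and the other signs fixed. By (a), $\zeta|_{[-2,N]}$ does not change. Considering each value of $Q^*$ separately, we see that this operation is a probability-preserving involution of $B$.

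The operation leaves every predictor unchanged. By (b) and (5.2), for large $n$ it changes $\mu_N(s)$, computed from $\zeta$, by at least $\delta^7/e$ for all $s\in[3/4,1]$. The change in $\mathbb H$ is thus at least $\delta^7/6$. So, for $\zeta$, any predictor has error at least $\delta^7/12$ with probability at least $P(B)/2$.

By Step 1, the corresponding probability for $\xi$ is at least $P(B)/2-\delta$, which exceeds $1/3$ for large $n$. The risk averaged over $N$ and $\omega$ is therefore at least a constant times $\delta^{14}=n^{-14/(r-3)}$. Choosing $r$ with $14/(r-3)<\epsilon$ completes the proof. □
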